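\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{sassum}[thm]{Standing Assumption}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\agt}{\mathcal{A}}
\newcommand{\nb}{\mathcal{N}}
\newcommand{\nbb}{\overline{\mathcal{N}}}
\newcommand{\uns}{\mathcal{U}}
\newcommand{\cell}{\mathcal{Q}}
\newcommand{\cir}{\mathcal{C}}
\newcommand{\Udr}{U^{\mathsf{DR}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tm}{tm}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Radius Threshold for Distributed\\ Distributionally Robust Nash Equilibrium Seeking}
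\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider network games in which each of $n$ agents holds $N$ i.i.d.\ samples of its uncertainty and maximizes its worst-case expected utility over a Wasserstein ball of radius $\epsilon$. Hedging destroys monotonicity, and it has been unclear when the resulting distributionally robust Nash equilibria (DRoNE) can be found. For linear-quadratic games with diagonally dominant nominal coupling, on networks of polynomial growth, we show that the product $\epsilon\sqrt N$ decides this. If it is below a constant independent of $n$, then with high probability over the samples a distributed algorithm reaches distance $\eta$ from an exact DRoNE in $\mathrm{polylog}(n,N,1/\eta)$ rounds and polynomial time. The game may nevertheless be nonmonotone, with exponentially many equilibria. Conversely, for every $c>0$ there is a class of such games in which, for $\epsilon\ge c/\sqrt N$, DRoNE seeking is PPAD-hard on randomly drawn samples and needs $n/\mathrm{polylog}(n)$ rounds. This holds although every agent has a dominant strategy under every fixed distribution. A rule for choosing the radius therefore permits efficient distributed seeking exactly when $\epsilon\sqrt N\to0$. Under such a rule, the probability that an ambiguity set contains the true distribution tends to zero.
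\end{abstract}

\section{Introduction}\label{sec:intro}

Agents in energy markets, sensor networks and robotic teams often know their environment only through a finite set of observations. Distributionally robust optimization (DRO) lets each of them guard against sampling error, and for a single agent this protection is usually cheap to compute. In a game, however, each agent's worst-case distribution depends on what the others do, which creates a second layer of strategic interaction. The radius of the ambiguity set thus affects both the reliability of an equilibrium and the agents' ability to reach it. We determine which radii allow a large network to reach one.

\paragraph{Literature review}
Mohajerin Esfahani and Kuhn~\cite{EK} choose the Wasserstein radius so that the ball contains the true distribution with high confidence. For $m$-dimensional uncertainty this gives a radius of order $N^{-1/\max\{m,2\}}$. Radii of order about $N^{-1/2}$ suffice for guarantees on a given loss~\cite{BKM,Gao}.

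Mandal and Mart\'{\i}nez~\cite{MM} bring the first choice to games. They prove that a DRoNE exists, relate it to the equilibria of the stochastic game, and pose the problem of reaching it over a communication network. Their convergence guarantee is to a neighborhood of the DRoNE set and assumes an ``amicability'' property of the robust supergradients. Other provable methods rest on monotonicity. It is obtained in~\cite{PFG} when worst-case distributions vary in a Lipschitz manner with the strategies, and in~\cite{WPG} by replacing the ball with a sufficiently large penalty; see also~\cite{AFJ}. For quadratic-bilinear games with $2$-Wasserstein balls, \cite{PBG} shows that monotonicity can fail and reports good numerical behavior without a guarantee. None of these convergence analyses uses the randomness of the samples.

Computing a Nash equilibrium is PPAD-complete in the worst case~\cite{DGP,CDT}, and~\cite{GS} studies worst-case complexity for finite games with data-driven risk measures. Random perturbations need not help: bimatrix games remain hard under noise of constant size~\cite{BBHR}, and the smoothed bounds for games in~\cite{ADD} are exponential in the number of strategies. Polynomial smoothed bounds are known for coordination games of bounded degree~\cite{GGM}, which have a potential.

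\paragraph{Contributions}
We use the individual-sample model of~\cite{MM}, with linear-quadratic network utilities~\cite{BCZ} that are affine in the uncertainty. The game is arbitrary within this class, and only the samples are random.

Our first result, Theorem~\ref{thm:easy}, is a distributed algorithm that converges linearly to an exact DRoNE whenever $\epsilon\le c_0/\sqrt N$. The constant $c_0$ depends neither on the number of agents nor on how strongly one agent's exposure to uncertainty depends on the others. No monotonicity, amicability or potential is required of the robust game. The difficulty is that a positive fraction of the agents may sit at kinks of their robust utilities, and these agents influence one another at all distances. We resolve them in stages of increasing range, reading more digits of the sample means at each stage.

Our second result, Theorem~\ref{thm:hard}, shows that the order $N^{-1/2}$ cannot be improved. For any $c>0$ and $\epsilon\ge c/\sqrt N$, finding an $\epsilon^2/\mathrm{polylog}(n)$-equilibrium is PPAD-hard on random samples and, unconditionally, takes almost $n$ rounds. Ignoring the ambiguity altogether already gives an $\epsilon^2/2$-equilibrium. Corollary~\ref{cor:dichotomy} combines the two results into a characterization, which places the radii of~\cite{EK,MM} on the intractable side.

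The proofs adapt several ideas from other fields. The staged treatment of rare bad regions follows the multiscale analysis of disordered systems~\cite{FS,FI}, and solving small leftover components by enumeration goes back to Beck~\cite{Beck}. Reading random data digit by digit appears in~\cite{BV}. The lower bound uses von Neumann's multiplexing~\cite{vN}, hierarchical simulation~\cite{Gacs}, and approximate agreement by trimmed means~\cite{DLP}.

Sections~\ref{sec:prelim} and~\ref{sec:problem} give the background and the model, and Section~\ref{sec:ne} describes the robust best responses. Section~\ref{sec:algo} contains the algorithm and Section~\ref{sec:hard} the lower bounds. Two routine proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. For a stacked vector $x=(x_i)$, we let $\|x\|_{\max}=\max_i\|x_i\|$ and $x_F=(x_i)_{i\in F}$. All cubes are axis-parallel. The projection of a real number $y$ onto $[0,1]$ is $[y]$, the median of three numbers is $\med$, and the length of an interval $I$ is $|I|$.

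\subsection{Measure theory and concentration results}
The ball $\mathcal B_\epsilon(\mathbb P)$ consists of the distributions that can be coupled with $\mathbb P$ so that $\E\|\xi-\xi'\|_1\le\epsilon$. Besides Hoeffding's inequality, we need one anti-concentration bound.

\begin{thm}[\cite{BC}]\label{thm:BC}
The sum of $N$ independent random vectors in $\R^d$, each with density at most $K$, has density at most $K(e/N)^{d/2}$.
\end{thm}

\subsection{Graph theory}
In an undirected graph, $\nb_i$ is the set of neighbors of $i$, and $\nbb_i=\nb_i\cup\{i\}$. The distance $\dist$ and the diameter $\diam$ of a set of nodes are always measured in the whole graph. Link two nodes of a set $F$ if their distance is at most $r$. The resulting components are the \emph{$r$-components} of $F$, and $F$ is \emph{$r$-connected} if there is only one.

\subsection{Complexity theory}
An instance of \textsc{Pure-Circuit} has variables with values in $\{0,1,\bot\}$, each of which is an output of exactly one gate. Cycles are allowed. A \textsc{nor} gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$. A \textsc{purify} gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must equal the input if the input is in $\{0,1\}$.

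\begin{thm}[\cite{DFHM}]\label{thm:PC}
Finding an assignment that satisfies all gates is PPAD-complete.
\end{thm}

\section{Problem Formulation}\label{sec:problem}

The agents $\agt=\{1,\dots,n\}$ are the nodes of an undirected graph. Agent $i$ chooses $s_i\in S_i\subset\R^d$, is subject to a random variable $\xi_i\in\R^m$ with unknown law $\mathbb P_i^\star$, and receives
\begin{equation}\label{eq:utility}
U_i(s;\xi_i)=-\tfrac12\|s_i\|^2+s_i^\top\Big(c_i+\sum_{j\in\nb_i}W_{ij}s_j\Big)+\xi_i^\top g_i(s),
\qquad g_i(s)=b_i+A_is_i+\sum_{j\in\nb_i}A_{ij}s_j .
\end{equation}
For example, $g_i(s)$ may be a vector of imbalances that are settled at random prices $\xi_i$. Any negative definite Hessian in $s_i$ can be brought to this form by a change of coordinates. Two constants, $K\ge1$ and $\gamma\in(0,1)$, define a class of games.

\begin{sassum}\label{asmp}
For each $i\in\agt$:
\begin{enumerate}
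\item $d,m\le K$, and $S_i$ is a nonempty polytope given by at most $K$ inequalities, on which $\|s_i\|\le K$;
\item $\sum_j\|W_{ij}\|\le\gamma$ and $\sum_j\|W_{ji}\|\le\gamma$;
\item the rows of $A_i$ have norm at most $1$, $\|\xi_i\|_1\le K$ almost surely, and $A_i^\top\xi_i$ has density at most $K$ on $\R^d$;
\item for every $r\ge1$, at most $(2r)^K$ agents lie within distance $r$ of $i$.
\end{enumerate}
\end{sassum}

By item 2, the game is $(1-\gamma)$-strongly monotone under any fixed distributions. Item 3 says that the uncertainty affects every direction of the agent's own decision. Item 4 holds for spatial networks with bounded density and communication range. Nothing is assumed about $b_i$, $c_i$ or $A_{ij}$.

Agent $i$ holds $N$ i.i.d.\ samples of $\xi_i$, independent of those of the other agents. Their empirical distribution is $\hat{\mathbb P}_i$ and their mean is $\bar\xi_i$. For a deterministic radius $\epsilon_i\ge0$, the robust utility is
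\[
\Udr_i(s)=\inf_{\mathbb Q\in\mathcal B_{\epsilon_i}(\hat{\mathbb P}_i)}\E_{\xi_i\sim\mathbb Q}\,U_i(s;\xi_i).
\]
The distributions $\mathbb Q$ may be restricted to any closed set that contains all points within $\ell_1$-distance $\epsilon_i$ of the support of $\mathbb P_i^\star$.

\begin{defn}[$\eta$-Nash equilibrium]
A profile $s\in\prod_iS_i$ is an \emph{$\eta$-NE} if no agent $i$ can raise $\Udr_i$ by more than $\eta$ by changing $s_i$. A $0$-NE is a \emph{DRoNE}.
\end{defn}

\paragraph{Communication protocol:}
Initially each agent knows $n,N,K,\gamma$ and its own utility, strategy set, radius and samples. In each synchronous round it may send a message of any length to each neighbor.

\begin{prob}\label{prob}
Under Standing Assumption~\ref{asmp}, determine the radii for which, with high probability over the samples, a DRoNE can be found
\begin{enumerate}
\item in a number of rounds polylogarithmic in $n$; and
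\item in polynomial time.
\end{enumerate}
\end{prob}

In Sections~\ref{sec:ne} and~\ref{sec:algo}, $C$ denotes a constant that depends only on $K$ and $\gamma$ and may change from line to line. We put $\sigma=N^{-1/2}$.

\section{On the Nash Equilibria of the Robust Game}\label{sec:ne}

Let $\Pi_i$ be the Euclidean projection onto $S_i$, and let $\Pi$ apply these projections blockwise. Define
\[
\omega_i=c_i+A_i^\top\bar\xi_i,\qquad h_i(s)=\omega_i+\sum_{j\in\nb_i}W_{ij}s_j .
\]
We call $h_i$ the \emph{field} of agent $i$. The next two lemmas, proved in the Appendix, show that the samples matter only through $\omega$ and that $\omega$ is spread out at scale $\sigma$.

\begin{lem}[Robust best response]\label{lem:br}
We have $\Udr_i(s)=U_i(s;\bar\xi_i)-\epsilon_i\|g_i(s)\|_\infty$. The best response of agent $i$ is unique and equals $B_i(h_i(s),s_{\nb_i})$, where $x=B_i(h,s_{\nb_i})$ if and only if
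\begin{equation}\label{eq:br}
x=\Pi_i(h+\epsilon_iA_i^\top u)\quad\text{for some}\quad u\in\argmin_{\|u'\|_1\le1}u'^\top g_i(x,s_{\nb_i}).
\end{equation}
Here $\|A_i^\top u\|\le1$. The maps $B_i$ and $\Pi_i$ are continuous. Their graphs are unions of at most $C$ polyhedra, each given by at most $C$ inequalities, which can be computed with $C$ arithmetic operations.
\end{lem}

\begin{lem}[Density of the sample term]\label{lem:density}
The vector $\omega_i$ has a density $f_i$ with
\begin{equation}\label{eq:density}
f_i(x)\le C\sigma^{-d}\exp\big(-\|x-\E\omega_i\|/\sigma\big).
\end{equation}
In particular, $\Pr\{\mathbb P_i^\star\in\mathcal B_{\epsilon_i}(\hat{\mathbb P}_i)\}\le C(\epsilon_i\sqrt N)^d$.
\end{lem}

\begin{rem}[On multiplicity at small radii]\label{rem:many}
A small radius does not make the robust game monotone. Take two agents with $S_i=[-2,2]$, $c_i=0$, $W=0$, $\xi_i$ uniform on $[-1,1]$, $g_1=s_1-2s_2$ and $g_2=s_2-2s_1$. Let the radius be $\epsilon=c\sigma$, with $0<c\le1$. Each best response is twice the other agent's strategy, clipped to $[\omega_i-\epsilon,\omega_i+\epsilon]$. If $|\omega_1|,|\omega_2|<\epsilon$, there are exactly three DRoNE. This has probability at least $(2c/3)^2$, since $\omega_i$ is symmetric and unimodal with variance $\sigma^2/3$. For any fixed $c$, a network of $n/2$ such pairs therefore has, with high probability, a DRoNE set with $2^{\Omega(n)}$ components.
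\end{rem}

\section{Distributed DRoNE Seeking Below the Threshold}\label{sec:algo}

The algorithm first identifies the agents whose worst-case distribution cannot change. The remaining agents form clusters. Each cluster looks for a local equilibrium that is insensitive to distant agents, and if it finds none, it tries again at a larger range.

We use a large integer $a$ and a small number $c_0>0$, chosen in this order and depending only on $K$ and $\gamma$. The constants $C$ do not depend on them. Assume that $\epsilon_i\le c_0\sigma$ for all $i$, and let $\epsilon$ be the power of two in $[c_0\sigma,2c_0\sigma)$. Put $\bar\epsilon=3\epsilon/(1-\gamma)$; we take $c_0$ small enough that $\bar\epsilon\le\sigma$. For $t\ge0$, define
\[
\beta_t=2^{-a4^t},\qquad \mu_t=18^{-t}\ln(1/\gamma),\qquad r_t=128^t\,\lceil 6a/\mu_0\rceil .
\]
Then
\begin{equation}\label{eq:params}
\beta_{t+1}=\beta_t^4,\qquad e^{-\mu_tr_t}\le\beta_t^6 .
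\end{equation}
Tile $\R^{nd}$ by the half-open cubes of the grid of mesh $\epsilon\beta_t$. These tilings are nested. Let $\cell_t$ be the cube that contains $\omega$, and let $\omega^t$ be its center. Agent $i$ can compute $\omega_i^t$. Everything done before stage $t$ will depend on the samples only through $\cell_t$, so at that point we may regard $\omega$ as a variable ranging over $\cell_t$.

\paragraph{Initialization:}
The map $h\mapsto\omega^0+W\Pi(h)$ is a $\gamma$-contraction in $\|\cdot\|_{\max}$. The agents iterate it $O(\ln(1/\epsilon))$ times from $\omega^0$, until the residual is at most $\epsilon$. For large $a$ we have $\sqrt d\,\beta_0\le1$, so the result $\tilde h$ satisfies
\begin{equation}\label{eq:residual}
\|\tilde h-\omega-W\Pi(\tilde h)\|_{\max}\le2\epsilon\qquad\text{for all }\omega\in\cell_0 .
\end{equation}
Let $Y_i$ be the closed ball of radius $\bar\epsilon$ around $\tilde h_i$, and put $X_i=\Pi_i(Y_i)$ and $X=\prod_iX_i$. We say that a partial profile lies in $X$ if each of its blocks lies in the corresponding $X_i$. Since $2\epsilon+\gamma\bar\epsilon+\epsilon=\bar\epsilon$,
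\begin{equation}\label{eq:invariant}
h_i(s)+v\in Y_i\qquad\text{whenever }\omega\in\cell_0,\ s\in X,\ \|v\|\le\epsilon .
\end{equation}

For each $i$, fix a family $\mathcal H_i$ of at most $C$ hyperplanes in the space of vectors $y_{\nbb_i}$, with the following property. On each component of the complement, all $\Pi_j$ with $j\in\nbb_i$ are affine, and a single vertex $u$ of the unit $\ell_1$-ball minimizes $u^\top g_i(\Pi(y))$. To construct it, take the hyperplanes that bound the affine pieces of the $\Pi_j$. Then, for each choice of pieces and each pair of vertices $u,u'$, add the zero set of the affine function $(u-u')^\top g_i(\Pi(y))$, unless this function is constant. The family does not depend on the samples.

Call $i$ \emph{regular} if the cube of half-side $\bar\epsilon$ around $\tilde h_{\nbb_i}$ meets no hyperplane of $\mathcal H_i$. In that case let $u_i$ be the corresponding vertex. Define
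\[
\Phi_i(h,s_{\nb_i})=
\begin{cases}
\Pi_i(h+\epsilon_iA_i^\top u_i)&\text{if $i$ is regular},\\
B_i(h,s_{\nb_i})&\text{otherwise}.
\end{cases}
\]
In both cases $\Phi_i=\Pi_i(h+v)$ for some $\|v\|\le\epsilon$. Moreover,
\begin{equation}\label{eq:frozen}
\Phi_i(h_i(s),s_{\nb_i})=B_i(h_i(s),s_{\nb_i})\in X_i\qquad\text{for }\omega\in\cell_0,\ s\in X .
\end{equation}
Indeed, the left side lies in $X_i$ by~\eqref{eq:invariant}. For regular $i$, the vertex $u_i$ minimizes $u^\top g_i$ at every point of $X$, so~\eqref{eq:br} holds.

\begin{defn}[Settled set]\label{def:settled}
A set $\Lambda\subseteq\agt$ is \emph{settled at level $t$} if it is equipped with an affine map $s_\Lambda=\Psi_\Lambda(s_{\agt\setminus\Lambda},\omega)$, which involves only $\omega_\Lambda$ and the agents adjacent to $\Lambda$, such that:
\begin{enumerate}
\item[(S1)] If $\omega\in\cell_t$ and $s_{\agt\setminus\Lambda}$ lies in $X$, then $s_\Lambda$ lies in $X$ and every agent of $\Lambda$ plays its best response.
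\item[(S2)] If $s_{\agt\setminus\Lambda}$ is changed by an arbitrary vector $x_{\agt\setminus\Lambda}$, the resulting change $x_\Lambda$ satisfies
\[
\|x_i\|\le\max_{j\notin\Lambda}e^{-\mu_t\dist(i,j)}\|x_j\|\qquad\text{for all }i\in\Lambda .
\]
\end{enumerate}
\end{defn}

If $\agt$ itself is settled, then $\Psi_\agt(\omega)$ is a DRoNE.

\begin{lem}[Properties of settled sets]\label{lem:settled}\leavevmode
\begin{enumerate}
\item If $i$ is regular, then $\{i\}$ is settled at level $0$.
\item A disjoint union of sets settled at level $t$ is settled at level $t$. Its map is the unique simultaneous solution of the equations of the parts.
\item A set settled at level $t$ is settled at each level $t'>t$. If $s_{\agt\setminus\Lambda}$ is fixed, then $\Psi_\Lambda$ varies by at most $2\bar\epsilon\beta_{t'}/\beta_t$ in $\|\cdot\|_{\max}$ as $\omega$ ranges over $\cell_{t'}$.
\end{enumerate}
\end{lem}

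\begin{proof}
For item 1, use the affine piece of $\Pi_i$ that is valid on $Y_i$. Then (S1) is~\eqref{eq:frozen}. The piece is nonexpansive and $\gamma=e^{-\mu_0}$, which gives (S2).

For item 2, let $\Omega$ be the union. By (S2), updating all parts simultaneously is an affine $e^{-\mu_t}$-contraction of $s_\Omega$. Its fixed point is affine in $(s_{\agt\setminus\Omega},\omega)$. Under the hypothesis of (S1), the update preserves the compact set $\prod_{i\in\Omega}X_i$. The fixed point thus lies in this set, and (S1) follows. Next put $z_i=\max_{j\notin\Omega}e^{-\mu_t\dist(i,j)}\|x_j\|$ for all $i\in\agt$. The triangle inequality gives $e^{-\mu_t\dist(i,k)}z_k\le z_i$. Hence the linear part of the update preserves the closed set $\{x_\Omega:\|x_i\|\le z_i\text{ for all }i\}$, which proves (S2).

For item 3, note that $\cell_{t'}\subset\cell_t$ and $\mu_{t'}<\mu_t$. By affinity, we may assume that $s_{\agt\setminus\Lambda}$ lies in $X$. Then $\Psi_\Lambda$ varies by at most $2\bar\epsilon$ over $\cell_t$, by (S1). The cube $\cell_{t'}$ is a translate of $\cell_t$ scaled by $\beta_{t'}/\beta_t$.
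\end{proof}

\paragraph{Stage $t$:}
At the start of stage $t$ there is a set $\uns_t$ of \emph{unsettled} agents. Its complement is partitioned into \emph{blocks} of diameter at most $r_t$, each settled at level $t$. Initially, $\uns_0$ is the union of the sets $\nbb_i$ over all irregular $i$, and the other agents are singleton blocks.

The \emph{clusters} of stage $t$ are the $4r_t$-components of $\uns_t$. Only entire clusters will be removed from the unsettled set. Hence a cluster contains all neighbors of its irregular members. Call a set $F$ \emph{$t$-small} if $|F|\le2^t$ and $\diam F\le8r_t$.

Let $F$ be a $t$-small cluster. Let $\Omega$ be the union of the blocks that contain an agent within distance $r_t$ of $F$, and put $\Lambda=F\cup\Omega$. Then $\Lambda$ contains all agents within distance $r_t$ of $F$, and none beyond distance $2r_t$. So the sets $\Lambda$ of different clusters are disjoint, and $\diam\Lambda\le12r_t\le r_{t+1}$.

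Write $z=s_{\agt\setminus\Lambda}$, and substitute $s_\Omega=\Psi_\Omega(s_F,z,\omega)$ in the fields of $F$. This gives
\[
h_F=Hs_F+\varphi(z,\omega),\qquad \varphi(z,\omega)=\omega_F+\zeta(z,\omega_\Omega),
\]
with $\zeta$ affine. By (S2), $\|Hx\|_{\max}\le\gamma\|x\|_{\max}$. For regular $i$, the map $\Phi_i$ depends only on the field, and irregular members of $F$ have no neighbor outside $F$. The equations of $F$ therefore reduce to
\begin{equation}\label{eq:reduced}
s_F=\Phi_F(Hs_F+\varphi,\,s_F).
\end{equation}
Thus the rest of the network acts on $F$ through the same vector $\varphi$ as the sampling noise of $F$ does.

\begin{lem}[Branches of the reduced system]\label{lem:branches}
There are at most $e^{C|F|}$ affine maps $\psi$, called \emph{branches}, with the following properties. Each has a domain given by at most $C|F|$ affine inequalities, on which $s_F=\psi(\varphi)$ solves~\eqref{eq:reduced}. The domains cover $\R^{d|F|}$. Given $H$, the branches can be listed with $e^{C|F|}$ operations.
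\end{lem}

\begin{proof}
By Lemma~\ref{lem:br}, the solutions $(\varphi,s_F)$ form a union of at most $C^{|F|}$ polyhedra, each with at most $C|F|$ inequalities. Choose one polyhedron and $d|F|$ of its inequalities whose $s_F$-parts are linearly independent. Setting them to equality defines $\psi$, and the remaining inequalities define its domain. For any $\varphi$, Brouwer's theorem on $\prod_{i\in F}S_i$ gives a solution. Some polyhedron thus has a nonempty bounded fiber over $\varphi$, and a vertex of this fiber lies on a branch.
\end{proof}

Let $\varphi^\ast$ be the value of $\varphi$ at $z=\Pi(\tilde h)_{\agt\setminus\Lambda}$ and $\omega=\omega^{t+1}$. The cluster \emph{succeeds} if the domain of some branch contains the cube of half-side $\epsilon\beta_t^2$ around $\varphi^\ast$. Otherwise it \emph{fails}.

\begin{lem}[A successful cluster is settled]\label{lem:success}
Let $a$ be large enough. If $F$ succeeds with the branch $\psi$, then $\Lambda$ is settled at level $t+1$ by the map
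\[
s_F=\psi(\varphi(z,\omega)),\qquad s_\Omega=\Psi_\Omega(s_F,z,\omega).
\]
\end{lem}

\begin{proof}
By (S2) for $\Omega$ and $\gamma\le e^{-\mu_t}$, changing $z$ by $x$ changes $\varphi$ by at most
\begin{equation}\label{eq:weak}
\max_{j\notin\Lambda}e^{-\mu_t\dist(F,j)}\|x_j\|
\end{equation}
in $\|\cdot\|_{\max}$. Here $\dist(F,j)>r_t$.

We first prove (S1). Let $z$ lie in $X$ and let $\omega\in\cell_{t+1}$. By~\eqref{eq:params}, \eqref{eq:weak} and Lemma~\ref{lem:settled}(3),
\[
\|\varphi(z,\omega)-\varphi^\ast\|_{\max}\le\bar\epsilon\beta_t^6+\sqrt d\,\epsilon\beta_t^4+2\bar\epsilon\beta_t^3\le\epsilon\beta_t^2 .
\]
Hence $s_F$ solves~\eqref{eq:reduced}. For $i\in F$, let $s_i'$ be a point of $X_i$ nearest to $s_i$, and put $\delta=\|s_F-s_F'\|_{\max}$. The profile $s'=(s'_F,\Psi_\Omega(s'_F,z,\omega),z)$ lies in $X$, and $\|h_F(s)-h_F(s')\|_{\max}\le\gamma\delta$. For $i\in F$ we have $s_i=\Pi_i(h_i(s)+v)$ with $\|v\|\le\epsilon$, while $\Pi_i(h_i(s')+v)\in X_i$ by~\eqref{eq:invariant}. Therefore $\delta\le\gamma\delta$, so $\delta=0$ and $s\in X$. The agents of $F$ play best responses by~\eqref{eq:frozen}, and those of $\Omega$ do so by (S1).

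Next we prove (S2). Two solutions of~\eqref{eq:reduced}, for $\varphi$ and $\varphi'$, satisfy
\[
\|s_F-s_F'\|_{\max}\le\gamma\|s_F-s_F'\|_{\max}+\|\varphi-\varphi'\|_{\max}+2\epsilon .
\]
So $\psi(\varphi)$ is within $\bar\epsilon$ of $\psi(\varphi^\ast)$ whenever $\|\varphi-\varphi^\ast\|_{\max}\le\epsilon\beta_t^2$. As $\psi$ is affine, its Lipschitz constant is at most $\bar\epsilon/(\epsilon\beta_t^2)\le\beta_t^{-3}\le e^{\mu_tr_t/2}$. With~\eqref{eq:weak}, this gives
\[
\|x_F\|_{\max}\le\max_{j\notin\Lambda}e^{-\mu_t\dist(F,j)/2}\|x_j\| .
\]
By (S2) for $\Omega$, every $i\in\Lambda$ satisfies
\[
\|x_i\|\le\max\Big\{\max_{j\notin\Lambda}e^{-\mu_t\dist(i,j)}\|x_j\|,\ e^{-\mu_t\dist(i,F)}\|x_F\|_{\max}\Big\}.
\]
Finally, for $j\notin\Lambda$,
\[
\dist(i,j)\le\dist(i,F)+8r_t+\dist(F,j)\le18\big(\dist(i,F)+\tfrac12\dist(F,j)\big).
\]
This proves (S2) with $\mu_{t+1}=\mu_t/18$.
\end{proof}

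\begin{defn}[Multiscale DRoNE seeking]\label{def:algo}
Given $\theta,\eta\in(0,1/2)$, let $T\ge1$ be the least integer with $2^{T-1}\ge\ln(n/\theta)$.
\begin{enumerate}
\item Compute $\tilde h$, the regular agents and $\uns_0$.
\item For $t=0,\dots,T-1$, test all $t$-small clusters in parallel. If $F$ succeeds, remove it from the unsettled set and replace the blocks of $\Omega$ by the single block $\Lambda$, using the first suitable branch. Leave all other clusters and blocks unchanged.
\item Let $t'$ be the first level with $\beta_{t'}\le\eta\beta_T/4$. Agent $i$ forms the union $\Omega_i$ of the blocks that come within distance $\mu_T^{-1}\ln(2/\eta)$ of it. It outputs its own component of $\Psi_{\Omega_i}(\Pi(\tilde h)_{\agt\setminus\Omega_i},\omega^{t'})$. An agent that is still unsettled outputs $\Pi_i(\tilde h_i)$.
\end{enumerate}
\end{defn}

It remains to show that $\uns_T$ is empty with high probability. A cluster can persist only by being large or by failing, and we charge it for both. For a nonempty $F\subseteq\agt$, let $q_u(F)$ be the number of $4r_u$-components of $F$ that are $u$-small. Define the \emph{weight}
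\[
w_t(F)=|F|+\sum_{u<t}2^uq_u(F).
\]
It is deterministic and nondecreasing in $t$. Also, $w_{t+1}$ is additive over $4r_t$-components.

\begin{lem}[Persistent sets are heavy]\label{lem:weight}
If $F$ is $4r_t$-connected, then $\diam F\le8r_0w_t(F)^7$ and $w_{t+1}(F)\ge2^t$.
\end{lem}

\begin{proof}
The first claim implies the second. Indeed, if $F$ is $t$-small then $q_t(F)=1$. Otherwise $|F|>2^t$ or $\diam F>8r_0(2^t)^7$.

We prove the first claim by induction. For $t=0$, $\diam F\le4r_0|F|$. Now let $F$ be $4r_{t+1}$-connected, with $4r_t$-components $F_1,\dots,F_k$. Their weights $v_l=w_{t+1}(F_l)$ are at least $2^t$. Repeated use of $(x+y)^7\ge x^7+y^7+126\min\{x,y\}^7$ gives
\[
8r_0\Big(\sum_lv_l\Big)^7\ge\sum_l8r_0v_l^7+1008(k-1)r_t\ge\sum_l\diam F_l+4(k-1)r_{t+1}\ge\diam F. \qedhere
\]
\end{proof}

\begin{lem}[Heavy clusters are rare]\label{lem:rare}
If $a$ is large enough and $c_0$ is small enough given $a$, then for all $F$ and $t$,
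\[
\Pr\{F\text{ is a cluster of stage }t\}\le e^{-aw_t(F)/2}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: a change of measure.} Let $\bar f_i(x)$ be the density proportional to $\exp(-\|x^0-\E\omega_i\|/\sigma)$, where $x^0$ is the center of the level-$0$ grid cube of $x\in\R^d$. These cubes have diameter at most $\sigma$. So $\bar f_i$ satisfies~\eqref{eq:density}, and $f_i\le C\bar f_i$. Let $\Pr_F$ be the law of $\omega$ when $f_i$ is replaced by $\bar f_i$ for all $i\in F$. Then $\Pr\le C^{|F|}\Pr_F$. We work under $\Pr_F$, keeping the notation $\E\omega_i$ for the original means.

\emph{Step 2: the initialization.} Let $h^\ast$ be the solution of $h=\omega+W\Pi(h)$. By~\eqref{eq:residual}, $\|h^\ast-\tilde h\|_{\max}\le\bar\epsilon$. Choose $F'\subseteq F$ with pairwise distances at least $5$ and $|F'|\ge|F|/8^K$. The balls $V_i$ of radius $2$ around the agents $i\in F'$ are disjoint. Let $V$ be their union. If $i\in\uns_0$, then some agent of $\nbb_i$ is irregular. In that case $h^\ast_{V_i}$ lies within $C\epsilon$ of one of $C$ hyperplanes that do not depend on $\omega$.

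Condition on $\omega_{\agt\setminus V}$. Given $h_V$, the equations outside $V$ determine $h_{\agt\setminus V}$ as a $1$-Lipschitz function of $h_V$ in $\|\cdot\|_{\max}$. Hence $\omega_V\mapsto h^\ast_V$ is a bijection, with inverse $h_V\mapsto h_V-(W\Pi(h))_V$. The inverse is $2$-Lipschitz, so its Jacobian determinant is at most $2^{d|V|}$ in absolute value. Let $h^\circ$ be the value of $h^\ast$ when $\omega_V=\E\omega_V$. The column bound on $W$ gives
\[
(1-\gamma)\sum_{j\in\agt}\|h_j^\ast-h_j^\circ\|\le\sum_{j\in V}\|\omega_j-\E\omega_j\| .
\]
By~\eqref{eq:density}, the conditional density of $h^\ast_V$ is therefore at most
\[
\prod_{j\in V}C\sigma^{-d}\exp\big(-(1-\gamma)\|h_j-h_j^\circ\|/\sigma\big).
\]
The factor belonging to $V_i$ has integral at most $C\epsilon/\sigma$ over any slab of width $C\epsilon$. Thus $\Pr_F\{F\subseteq\uns_0\}\le(Cc_0)^{|F'|}$. For $c_0$ small enough given $a$, this yields
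\begin{equation}\label{eq:initial}
C^{|F|}\,{\Pr}_F\{F\subseteq\uns_0\}\le e^{-a|F|/2}.
\end{equation}

\emph{Step 3: failures.} Condition on $\cell_u$. This fixes the clusters of stage $u$, their sets $\Lambda$, their maps $\zeta$ and their branches. The $\omega_i$ remain independent, and for $i\in F$ they are uniform on cubes of side $\epsilon\beta_u$. The outcome of a test depends only on $\omega_\Lambda$, so different tests are independent.

Consider a $u$-small cluster $E\subseteq F$, and condition further on its $\omega_\Omega$. Some branch has $\varphi^\ast$ in its domain. If $E$ fails, the test cube meets the boundary of one of the nonconstant inequalities of that domain. Over all branches there are at most $e^{C2^u}$ such hyperplanes. Now $\varphi^\ast$ is a fixed translate of $\omega_E^{u+1}$, which differs from $\omega_E$ by at most $\epsilon\beta_u^2$ in each coordinate. So if the cube meets a given hyperplane with normal $\lambda$, then $\lambda^\top\omega_E$ lies in a given interval of length $4\epsilon\beta_u^2\|\lambda\|_1$. Integrating over the coordinate in which $|\lambda|$ is largest bounds the probability of this by $4d2^u\beta_u$. For large $a$, the failure probability is therefore at most
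\begin{equation}\label{eq:failure}
e^{C2^u}\beta_u\le e^{-a2^u/2}.
\end{equation}

\emph{Step 4: conclusion.} Suppose that $F$ is a cluster of stage $t$. Then $F\subseteq\uns_0$, an event determined by $\cell_0$. For each $u<t$, the set $F$ is a union of clusters of stage $u$, which must be its $4r_u$-components. Hence each of its $q_u(F)$ small components is a cluster of stage $u$ that fails. This event is determined by $\cell_{u+1}$. By~\eqref{eq:failure}, its probability given $\cell_u$ is at most $e^{-a2^uq_u(F)/2}$. Multiplying these bounds with~\eqref{eq:initial} proves the lemma.
\end{proof}

\begin{thm}[DRoNE seeking below the threshold]\label{thm:easy}
For all $K$ and $\gamma$ there is $c_0>0$ such that the following holds for all $n$ and $N$. Suppose that Standing Assumption~\ref{asmp} holds and that $\epsilon_i\le c_0/\sqrt N$ for all $i$. Let $\theta\in(0,1/2)$ and $L=\ln(n/\theta)$. With probability at least $1-\theta$ over the samples, there is a DRoNE $s^\star$ such that, for every $\eta\in(0,1/2)$, the algorithm of Definition~\ref{def:algo} outputs a feasible profile $s$ with
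\[
\|s-s^\star\|_{\max}\le\eta .
\]
The algorithm is deterministic. It uses $O(\ln N+L^7+L^5\ln(1/\eta))$ rounds, and a number of operations polynomial in $n/\theta$, $N$ and $\ln(1/\eta)$. The implied constants depend only on $K$ and $\gamma$.
\end{thm}

\begin{proof}
Fix an agent $i$. We sum the bound of Lemma~\ref{lem:rare} over all $4r_T$-connected sets $F\ni i$.

Let $F$ be such a set and put $w=w_T(F)$. By Lemma~\ref{lem:weight} and additivity, $F$ has at most $2^{-u}w$ components at range $4r_u$, for each $u<T$. In particular, $w\ge2^{T-1}$. Build a spanning tree of $F$ by joining components with links of length at most $4r_0$, then at most $4r_1$, and so on. Give the label $u$ to the links added at range $4r_u$. There are at most $2^{1-u}w$ of them.

Put $x_u=2^{-u-1}(8r_u)^{-K}$, and let $\pi(F)$ be the product of the $x_u$ over all links. Then
\[
\pi(F)\ge e^{-bw},\qquad\text{where}\quad b=\sum_{u\ge0}2^{1-u}\ln(1/x_u)\le C\ln a .
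\]
We take $a$ so large that $a/2\ge b+4$.

A set $F\ni i$ with $k$ elements is determined by a rooted plane tree on $k$ vertices, together with a label and a new endpoint for each link. There are at most $4^k$ such trees. A link with label $u$ has at most $(8r_u)^K$ possible endpoints, and $\sum_ux_u(8r_u)^K=1$. So the sum of $\pi(F)$ over these sets is at most $4^k$. Using $w\ge k$ and $w\ge2^{T-1}$, we obtain
\[
\Pr\{i\in\uns_T\}\le\sum_Fe^{-4w_T(F)}\pi(F)\le e^{-2^{T-1}}\sum_{k\ge1}4^ke^{-3k}\le\frac\theta n .
\]

Thus $\uns_T$ is empty with probability at least $1-\theta$. In that case $\agt$ is settled by Lemma~\ref{lem:settled}(2), and $s^\star=\Psi_\agt(\omega)\in X$ is a DRoNE. It satisfies the equations of all blocks, so $s^\star_{\Omega_i}=\Psi_{\Omega_i}(s^\star_{\agt\setminus\Omega_i},\omega)$. By (S2) and Lemma~\ref{lem:settled}(3), the output of agent $i$ differs from $s_i^\star$ by at most $\bar\epsilon\eta/2+2\bar\epsilon\eta/4\le\eta$. It is feasible by (S1).

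In stage $t$, every agent gathers the data of the agents and blocks within distance $O(r_t)$ and performs the tests that concern it. Since $2^T=O(L)$, all stages together take $O(r_T)=O(L^7)$ rounds. The last step takes $O(r_T+18^T\ln(1/\eta))$ rounds, and $18^T=O(L^5)$. Each test lists $e^{C2^T}=(n/\theta)^{O(1)}$ branches. The remaining work consists of the initialization and the solution of linear systems of size at most $nd$.
\end{proof}

\begin{rem}[On bit complexity and shared uncertainty]
For rational coefficients, the algorithm is also polynomial in bit operations. Each stage solves systems of size $L^{O(1)}$, so it multiplies the length of the numbers by $L^{O(1)}$, and there are $O(\ln L)$ stages. Theorem~\ref{thm:easy} also covers $\xi_i=\xi_i'+\xi_i''$, where the $\xi_i'$ are arbitrarily correlated across agents, and the $\xi_i''$ are independent of them and satisfy our assumptions. Conditioning on the samples of $\xi'$ only translates $\omega$.
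\end{rem}

\section{When the Radius Reaches the Sampling Error}\label{sec:hard}

Fix $c>0$ and a common radius $\epsilon$ with $c/\sqrt N\le\epsilon\le1$. All games in this section have
\begin{equation}\label{eq:hardclass}
S_i=[-4,4],\quad c_i=0,\quad W=0,\quad A_i=(1,1,1)^\top,\quad \xi_i\text{ uniform on }[-1,1]^3 .
\end{equation}
Thus $\omega_i\in[-3,3]$ has mean $0$ and variance $1/N$. Since $W=0$, every agent has a dominant strategy under every fixed distribution. We show that hedging makes groups of agents compute the gates of a circuit, except for random faults caused by their samples. We then make the circuit tolerate these faults without giving up polynomial growth. In this section, $O(\cdot)$ hides absolute constants unless stated otherwise.

A \emph{team} is a set of $M$ agents. Its \emph{value} is $y=\frac2{M\epsilon}\sum_is_i$, summed over its members. Let $p_1,p_2,p_3$ be affine functions of the values of other teams. We give all members the same exposure
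\[
g_i(s)=\frac{M\epsilon}2\,(y-a_1,\,y-a_2,\,y-a_3),\qquad a_l=p_1+p_2+p_3-2p_l .
\]
Two agents are adjacent if they are in the same team or if one's team reads the other's. A team is \emph{sound} if $|\frac2{M\epsilon}\sum_i\omega_i|\le\frac12$. By Chebyshev's inequality, this fails with probability at most $16/(Mc^2)$.

\begin{lem}[A team computes a median]\label{lem:team}
Consider an $\eta$-NE, and put $\nu_0=3\sqrt\eta/\epsilon$ and $p=\med(p_1,p_2,p_3)$. If the team is sound and $|p|\le3/2$, then $|y-p|\le\nu_0$.
\end{lem}

\begin{proof}
We have $(\max_la_l+\min_la_l)/2=p$. So $\|g_i\|_\infty$ equals $\frac{M\epsilon}2|y-p|$ plus a term that does not involve the team's strategies. By strong concavity, each $s_i$ is within $\sqrt{2\eta}$ of its best response. Suppose that $y>p+\nu_0$. If one member moves to its best response, the value remains above $p$. That best response is therefore $\omega_i-\epsilon$. Summing over the members gives $y\le\frac12-2+\nu_0\le p+\nu_0$, a contradiction. The case $y<p-\nu_0$ is symmetric.
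\end{proof}

\begin{defn}[Circuits and interval assignments]
A \emph{circuit} is a directed graph, possibly cyclic, with in- and out-degrees at most two. Each node $v$ carries a gate $f_v:[0,1]^2\to[0,1]$, and a missing input is read as $0$. The gate is $\min$, $\max$, or $[\alpha y+\alpha'y'+\alpha'']$ with half-integer coefficients in $[-4,4]$. An \emph{assignment} gives each node a nonempty closed interval $I_v\subseteq[0,1]$. If $v$ has inputs $u$ and $u'$, put $J_v=f_v(I_u\times I_{u'})$. The node is \emph{$\nu$-correct} if
\[
I_v\subseteq J_v+[-\nu,\nu]\qquad\text{and}\qquad|I_v|\le\tfrac12|J_v|+\nu .
\]
\end{defn}

Each gate is $8$-Lipschitz in the maximum norm and is a median of three affine functions. Indeed, on $[0,1]^2$ we have $\min(y,y')=\med(y,y',0)$ and $\max(y,y')=\med(y,y',1)$, and also $[x]=\med(0,x,1)$.

The \emph{game of a circuit} has three teams per node $v$. Two of them compute $[y_u]$ and $[y_{u'}]$. The third applies the gate to their values, and its own value is $y_v$. Call $v$ \emph{faulty} if one of its teams is not sound. Nodes are faulty independently, each with probability at most $48/(Mc^2)$. If $\nu_0\le1/16$, then Lemma~\ref{lem:team} gives, in every $\eta$-NE,
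\begin{equation}\label{eq:physical}
\text{each node that is not faulty is $9\nu_0$-correct for the assignment }I_v=\{[y_v]\}.
\end{equation}

\paragraph{Encoding a circuit:}
For $p\in\R^{42}$, let $\tm(p)$ be the mean of the $32$ entries that remain after deleting the five smallest and the five largest. A \emph{voter} is a fixed acyclic circuit that computes $\tm$ with a sorting network of $\min$ and $\max$ gates, followed by a tree of pairwise averages.

To encode a circuit, replace every node $v$ by a \emph{gadget} with $42$ lanes and $42$ voters. The last node of the $l$th voter is the $l$th \emph{output} of the gadget. Lane $l$ consists of the following nodes, in order:
\begin{enumerate}
\item for each input $u$ of $v$, an identity node, called a \emph{port}, that reads the $l$th output of the gadget of $u$;
\item a copy of $v$ that reads the ports;
\item an identity node, called the \emph{root};
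\item a tree of identity nodes that carries the root's value to all $42$ voters.
\end{enumerate}
By inserting further identity nodes, we place the ports and outputs at pairwise distance at least $6$ inside the gadget. Let $Q$ be an absolute bound on the size of a gadget.

An assignment of the encoded circuit is \emph{decoded} as follows. The interval $\bar I_v$ runs from the second smallest left endpoint to the second largest right endpoint of the $42$ output intervals. It contains all but at most two of these intervals. Moreover, any interval that contains $41$ of them contains $\bar I_v$.

\begin{lem}[A gadget corrects one fault]\label{lem:gadget}
If all but at most one node of the gadget of $v$ are $\nu$-correct, then $v$ is $O(\nu)$-correct for the decoded assignment.
\end{lem}

\begin{proof}
Put $J=f_v(\bar I_u\times\bar I_{u'})$. Call a lane \emph{good} if all its nodes are $\nu$-correct and the intervals that it reads lie in $\bar I_u$ and $\bar I_{u'}$. At most $1+2+2=5$ lanes are not good.

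The gadget has bounded size and Lipschitz gates, so errors accumulate only to $O(\nu)$. Hence there is an interval $J'$, obtained by enlarging $J$ by $O(\nu)$, that contains the root interval $R_l$ of every good lane. The copy and the root each halve lengths, so $|R_l|\le|J|/4+O(\nu)$. The intervals that a good lane delivers to the voters lie within $O(\nu)$ of $R_l$.

Let $p_l^-$ and $p_l^+$ be the endpoints of $R_l$ for good lanes, and $0$ and $1$ for the other lanes. The gates of a voter are nondecreasing. So the output of every voter whose nodes are all $\nu$-correct lies within $O(\nu)$ of
\[
I^\ast=[\tm(p^-),\,\tm(p^+)].
\]
There are at least $41$ such voters, and hence $\bar I_v$ also lies within $O(\nu)$ of $I^\ast$.

If a vector has at most five entries outside $J'$, then its order statistics of ranks $6$ to $37$ lie in $J'$. This gives $I^\ast\subseteq J'$. To bound $|I^\ast|$, pass from $p^-$ to $p^+$. Raising the good entries changes $\tm$ by at most $|J|/4+O(\nu)$. Then raise the other entries one at a time. If such a step takes $p$ to $p'$, the order statistics satisfy $p'_{(k)}\le p_{(k+1)}$. So $\tm$ grows by at most $(p'_{(37)}-p_{(6)})/32\le|J'|/32$. In total,
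\[
|I^\ast|\le\big(\tfrac14+\tfrac5{32}\big)|J|+O(\nu)\le\tfrac12|J|+O(\nu). \qedhere
\]
\end{proof}

\begin{lem}[Reliable simulation with polynomial growth]\label{lem:simulation}
There are an absolute constant $\kappa$ and a constant $K=K(c)$ with the following property. Let $\cir_0$ be a sufficiently large circuit whose undirected balls of radius $r\ge1$ have $O(r^2)$ nodes. One can construct in polynomial time a game of the form~\eqref{eq:hardclass} that satisfies Standing Assumption~\ref{asmp} and has $n\le|\cir_0|(\ln|\cir_0|)^{O(1)}$ agents. Its agents are partitioned into groups, one for each node of $\cir_0$, and edges occur only within a group or between groups of adjacent nodes.

With probability at least $0.99$ over the samples, every $\epsilon^2/(\ln n)^\kappa$-NE yields an assignment for which all nodes of $\cir_0$ are $10^{-4}$-correct. The interval of a node is computed in polynomial time from the strategies of its group.
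\end{lem}

\begin{proof}
Let $\cir_{j+1}$ be the encoding of $\cir_j$. Put $k=\lceil\log_2\log_2(100|\cir_0|)\rceil$ and $M=\lceil96Q^2/c^2\rceil$, and take the game of $\cir_k$. The group of a node consists of the agents descended from it. We have $|\cir_0|\le n\le3MQ^k|\cir_0|$, which gives the bound on $n$ once $|\cir_0|$ is large in terms of $c$.

For $j<k$, call a node of $\cir_j$ faulty if its gadget has at least two faulty nodes. Gadgets are disjoint, so the faults of each $\cir_j$ are independent. Let $\rho_j$ be their largest probability. Then $Q^2\rho_k\le1/2$ and $\rho_j\le Q^2\rho_{j+1}^2$. Hence $\rho_0\le2^{-2^k}$, and with probability at least $0.99$ no node of $\cir_0$ is faulty. On this event, decode $k$ times. By~\eqref{eq:physical} and Lemma~\ref{lem:gadget}, all nodes of $\cir_0$ are $O(1)^{k}\nu_0$-correct. Since $O(1)^k\le(\ln n)^{O(1)}$ and $\nu_0=3(\ln n)^{-\kappa/2}$, a large absolute $\kappa$ makes this at most $10^{-4}$.

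It remains to check the growth condition. Let $V_j(r)$ be the largest size of an undirected ball of radius $r$ in $\cir_j$. Every edge between two gadgets joins an output to a port, and each port has only one such edge. On a simple path, these edges therefore come in runs of at most two, separated by at least six other edges. So a simple path of length at most $r$ uses at most $2+r/4$ of them. This gives $V_{j+1}(r)\le QV_j(r/2)$ for $r\ge8$. Degrees are at most four and $V_0(r)=O(r^2)$. By induction, $V_j(r)=O(r^{\log_2Q})$ uniformly in $j$. A ball of radius $r$ in the game has at most $3MV_k(r)$ agents, which is at most $(2r)^K$ for a suitable $K(c)\ge4$. The other items of Standing Assumption~\ref{asmp} follow from~\eqref{eq:hardclass}.
\end{proof}

\begin{thm}[Hardness above the threshold]\label{thm:hard}
There is an absolute constant $\kappa$ such that, for every $c>0$, the following holds for some $K$. Fix any $N\ge1$ and any rational $\epsilon\in[c/\sqrt N,1]$. Consider the games of the form~\eqref{eq:hardclass} that satisfy Standing Assumption~\ref{asmp} and have all radii equal to $\epsilon$. Suppose that, in each of them, an algorithm finds an $\epsilon^2/(\ln n)^\kappa$-NE with probability at least $2/3$ over the samples and its own randomness.
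\begin{enumerate}
\item If the algorithm runs in polynomial time, even centrally, then every problem in PPAD has a randomized polynomial-time algorithm.
\item If it is distributed, then for infinitely many $n$ it uses at least $n/(\ln n)^{O(1)}$ rounds, whatever its local computing power.
\end{enumerate}
\end{thm}

\begin{proof}
In both parts we describe a circuit, and obtain $\cir_0$ by inserting $12$ identity nodes on each of its arcs. Suppose that all nodes of $\cir_0$ are $\nu$-correct, with $\nu=10^{-4}$. The last interval on each arc has length at most $2^{-12}+2\nu$. So each original node $v$ has $|I_v|\le2^{-10}+9\nu$. Let $y_v$ be the midpoint of $I_v$. The last interval on an arc from $u$ lies within $12\nu$ of $I_u$. Therefore
\begin{equation}\label{eq:gates}
|y_v-f_v(y_u,y_{u'})|\le8(2^{-10}+21\nu)+\nu<0.1 .
\end{equation}
Read $y_v\le0.1$ as $0$, $y_v\ge0.9$ as $1$, and any other value as $\bot$. A \emph{relay} is a node with gate $[3y-1]$. By~\eqref{eq:gates}, a relay preserves the readings $0$ and $1$.

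For item 1, take an instance of \textsc{Pure-Circuit}. Represent a \textsc{nor} gate by a node with gate $[2-3y-3y']$. Represent a \textsc{purify} gate by a relay that feeds two nodes with gates $[4y-1]$ and $[4y-2]$. Carry each variable to the gates that read it through a binary tree of relays. Let $n_0$ be the number of nodes so far. Replace every arc, except the two inside each \textsc{purify} gate, by a path through $n_0$ relays. A ball of radius $r\le n_0/2$ then meets at most one gate or tree node, so it has $O(r)$ nodes. The whole circuit has $O(n_0^2)$ nodes. Thus Lemma~\ref{lem:simulation} applies.

By~\eqref{eq:gates}, the readings satisfy every \textsc{nor} gate. For a \textsc{purify} gate, the first output reads $1$ if the relay's value is at least $1/2$, and the second reads $0$ otherwise. Both outputs copy an input that reads $0$ or $1$. So the readings solve the instance. The reduction generates the digits of the samples as the algorithm requests them, runs the algorithm and decodes its answer. It succeeds with probability at least $2/3-0.01$, and a solution can be verified. Theorem~\ref{thm:PC} now gives item 1.

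For item 2, take a node with a constant gate $\chi\in\{0,1\}$, followed by a path of $\ell$ relays. The two resulting games have the same graph, with $n\le\ell(\ln\ell)^{O(1)}$ agents. They differ only in the utilities of the first group, which is at distance at least $\ell$ from the last group. After fewer than $\ell$ rounds, the outputs of the last group have the same law in both games. But in each game they must decode to $\chi$ with probability at least $2/3-0.01>1/2$. This is a contradiction.
\end{proof}

\begin{rem}[On the accuracy in Theorem~\ref{thm:hard}]
The equilibrium of the sample-average game is an $\epsilon^2/2$-NE of the robust game. Indeed, a deviation of length $x$ loses at least $x^2/2$ in nominal utility and saves at most $\epsilon x$ in the penalty of Lemma~\ref{lem:br}. In the games~\eqref{eq:hardclass}, this equilibrium requires no communication. Improving its accuracy by a polylogarithmic factor is already intractable.
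\end{rem}

We can now answer Problem~\ref{prob}. A \emph{radius rule} assigns a rational radius $\epsilon(N)\in(0,1]$ to each sample size. Call the rule \emph{local} if, for all $K,\gamma$ and every sufficiently large $N$, some distributed algorithm finds an $\eta$-NE of each game in the class with probability at least $2/3$, in a number of rounds polylogarithmic in $n$, $1/\eta$ and the largest coefficient of the game. Call it \emph{tractable} if the same is possible in time polynomial in the description length of the game and $\ln(1/\eta)$.

\begin{cor}[Characterization of the feasible radii]\label{cor:dichotomy}
A radius rule is local if and only if $\epsilon(N)\sqrt N\to0$. Unless PPAD has randomized polynomial-time algorithms, it is tractable if and only if the same condition holds. Under this condition, $\Pr\{\mathbb P_i^\star\in\mathcal B_{\epsilon(N)}(\hat{\mathbb P}_i)\}\to0$ for every agent.
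\end{cor}

\begin{proof}
If $\epsilon(N)\sqrt N\to0$, then Theorem~\ref{thm:easy} applies for all large $N$. The robust utilities are Lipschitz, with a constant that is linear in the size of the coefficients. So a profile close enough to a DRoNE is an $\eta$-NE. Otherwise, there is $c>0$ such that $\epsilon(N)\ge c/\sqrt N$ for infinitely many $N$. Theorem~\ref{thm:hard} applies to each of them, and the games in its proof have bounded coefficients. The last claim is Lemma~\ref{lem:density}.
\end{proof}

\section{Conclusion}

For linear-quadratic games on networks of polynomial growth, the difficulty of DRoNE seeking is decided by how the radius compares with the sampling error. Well below that error, the randomness of the data isolates the nonmonotone parts of the game, and the agents can resolve them locally. At any fixed positive ratio, some class of networks turns hedging into a reliable circuit. Hence no radius rule both covers the true distribution with fixed confidence and permits efficient distributed seeking in all these games. Convergence guarantees at the usual radii require further structure.

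The lower bounds extend to every model that contains the games~\eqref{eq:hardclass}. The algorithm uses polynomial growth and piecewise affine best responses, and we have not optimized $c_0$, which is very small. It remains open whether the same threshold holds on all graphs of bounded degree, and for utilities that are nonlinear in the uncertainty.

\appendix
\section{Auxiliary proofs}

\paragraph{Proof of Lemma~\ref{lem:br}:}
By Jensen's inequality, the mean of a distribution in the ball has the form $\bar\xi_i+\epsilon_iu$ with $\|u\|_1\le1$. Every such mean is attained by translating $\hat{\mathbb P}_i$. Since $U_i$ is affine in $\xi_i$, this gives the formula for $\Udr_i$. Up to terms that do not involve its own strategy $x$, agent $i$ thus maximizes
\[
-\tfrac12\|x\|^2+h_i(s)^\top x-\epsilon_i\|g_i(x,s_{\nb_i})\|_\infty
\]
over $S_i$. Strong concavity gives a unique maximizer, which is continuous in the data, and~\eqref{eq:br} is the optimality condition. The bound on the rows of $A_i$ gives $\|A_i^\top u\|\le\|u\|_1$.

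Now fix a face of the $\ell_1$-ball whose vertices all minimize $u^\top g_i$, and a set of tight constraints of $S_i$. The optimality condition becomes a system of at most $C$ linear inequalities in $(h,s_{\nb_i},x)$, in $u$, and in the multipliers of the tight constraints. Fourier--Motzkin elimination of $u$ and the multipliers leaves at most $C$ inequalities. There are at most $C$ choices of the face and the constraints. Taking $\epsilon_i=0$ gives the claim for $\Pi_i$. \qed

\paragraph{Proof of Lemma~\ref{lem:density}:}
For $N=1$, the bound follows from item 3 of Standing Assumption~\ref{asmp}. For $N\ge2$, write $N(\omega_i-\E\omega_i)=Z_1+Z_2$, where $Z_1$ and $Z_2$ are independent sums of at least $N/3$ centered terms each. By Theorem~\ref{thm:BC}, both have density at most $CN^{-d/2}$. If $Z_1+Z_2=z$, then one of them has norm at least $\|z\|/2$. Splitting the convolution accordingly bounds the density of the sum at $z$ by
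\[
CN^{-d/2}\sum_{l=1,2}\Pr\{\|Z_l\|\ge\|z\|/2\}\le CN^{-d/2}e^{-\|z\|^2/(CN)},
\]
where we applied Hoeffding's inequality to each coordinate. Rescaling and using $e^{-v^2/C}\le e^{C/4}e^{-v}$ gives~\eqref{eq:density}. Finally, if $\mathbb P_i^\star$ lies in the ball, then $\|\bar\xi_i-\E\xi_i\|_1\le\epsilon_i$, and so $\|\omega_i-\E\omega_i\|\le\epsilon_i$. By~\eqref{eq:density}, this has probability at most $C(\epsilon_i/\sigma)^d$. \qed

\begin{thebibliography}{99}

\bibitem{EK} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. \emph{Mathematical Programming}, 171:115--166, 2018.

\bibitem{BKM} J.~Blanchet, Y.~Kang, and K.~Murthy. Robust Wasserstein profile inference and applications to machine learning. \emph{Journal of Applied Probability}, 56, 2019.

\bibitem{Gao} R.~Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. \emph{Operations Research}, 71, 2023.

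\bibitem{MM} N.~Mandal and S.~Mart\'{\i}nez. Distributionally robust Nash equilibrium seeking with partial observations and distributed communication. arXiv:2605.15534, 2026.

\bibitem{PFG} G.~Pantazis, B.~Franci, and S.~Grammatico. Data-driven Wasserstein distributionally robust generalized Nash equilibrium problems with heterogeneous uncertainty. arXiv:2312.03573.

\bibitem{WPG} Z.~Wang, G.~Pantazis, S.~Grammatico, M.~M. Zavlanos, and K.~H. Johansson. Wasserstein distributionally robust Nash equilibrium seeking with heterogeneous data: a Lagrangian approach. arXiv:2511.14048, 2025.

\bibitem{AFJ} Z.~Alizadeh, A.~Farsi, and A.~Jalilzadeh. Distributionally robust Nash equilibria via variational inequalities. arXiv:2510.17024, 2025.

\bibitem{PBG} G.~Pantazis, R.~Rahimi Baghbadorani, and S.~Grammatico. Nash equilibrium seeking for a class of quadratic-bilinear Wasserstein distributionally robust games. arXiv:2411.09636, 2024.

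\bibitem{DGP} C.~Daskalakis, P.~W. Goldberg, and C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing}, 39, 2009.

\bibitem{CDT} X.~Chen, X.~Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56, 2009.

\bibitem{GS} B.~Gangwani and A.~Sinha. Data-driven games with coherent risk measures. arXiv:2605.19302, 2026.

\bibitem{BBHR} S.~Boodaghians, J.~Brakensiek, S.~B. Hopkins, and A.~Rubinstein. Smoothed complexity of 2-player Nash equilibria. In \emph{FOCS}, 2020. arXiv:2007.10857.

\bibitem{ADD} I.~Attias, Y.~Dagan, C.~Daskalakis, R.~Yao, and M.~Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884.

\bibitem{GGM} Y.~Giannakopoulos, A.~Grosz, and T.~Melissourgos. On the smoothed complexity of combinatorial local search. arXiv:2211.07547.

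\bibitem{BCZ} C.~Ballester, A.~Calv\'o-Armengol, and Y.~Zenou. Who's who in networks. Wanted: the key player. \emph{Econometrica}, 74, 2006.

\bibitem{FS} J.~Fr\"ohlich and T.~Spencer. Absence of diffusion in the Anderson tight binding model for large disorder or low energy. \emph{Communications in Mathematical Physics}, 88, 1983.

\bibitem{FI} J.~Fr\"ohlich and J.~Z. Imbrie. Improved perturbation expansion for disordered systems: beating Griffiths singularities. \emph{Communications in Mathematical Physics}, 96, 1984.

\bibitem{Beck} J.~Beck. An algorithmic approach to the Lov\'asz local lemma.~I. \emph{Random Structures \& Algorithms}, 2, 1991.

\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35, 2006.

\bibitem{vN} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press, 1956.

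\bibitem{Gacs} P.~G\'acs. Reliable computation with cellular automata. \emph{Journal of Computer and System Sciences}, 32, 1986.

\bibitem{DLP} D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl. Reaching approximate agreement in the presence of faults. \emph{Journal of the ACM}, 33, 1986.

\bibitem{BC} S.~G. Bobkov and G.~P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. \emph{Journal of Mathematical Sciences}, 199, 2014.

\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: strong inapproximability for PPAD. In \emph{FOCS}, 2022.

\end{thebibliography}

\end{document}
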